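# Contract and Conquer: a short proof that ICA succeeds at linear sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) looks for directions along which data are non-Gaussian. Ricci, Bardone and Goldt showed that if such a direction lies in a principal subspace of fixed dimension, then principal component analysis followed by mini-batch gradient ascent finds it from $n$ inputs in dimension $D$ whenever $n/D\to\infty$. Their convergence proof expands the update in the step size, passes to a gradient flow, compares the flow with an auxiliary differential equation, and returns to discrete time through the convergence theorem for Euler's method. Here we replace these four steps by one inequality: each update shrinks the component of the weight orthogonal to the spike, up to the sampling error. The inequality holds for the discrete algorithm itself, allows a constant step size, and needs one derivative of the loss instead of two. We also show how the guarantee passes to inputs preprocessed with estimated principal components.

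## 1. Introduction

Finding a non-Gaussian direction in white, $D$-dimensional data is expensive. Low-degree polynomial algorithms need $n\gtrsim D^2$ samples up to logarithmic factors [1], and FastICA [6] needs $n\gtrsim D^4$ to succeed in one step [7]. Practitioners therefore run ICA after reducing the dimension by principal component analysis (PCA).

Ricci, Bardone and Goldt [8] justified this practice in a "subspace model", where the non-Gaussian direction lies in the span of a fixed number of principal components. Their main theorem (Theorem 1 of [8], stated formally there as Theorem 4) says that spherical gradient ascent on the reduced inputs recovers the spike from a random start.

The proof in [8] follows the overlap between the weight and the spike. A lower bound on the overlap requires an upper bound on the factor that normalises the weight. This creates errors of second order in the step size, which are controlled by going to continuous time and back. The general theory of online stochastic gradient descent of Ben Arous et al. [2], which treats the harder case of growing dimension, also follows the overlap and has to control such corrections. Is any of this needed in a subspace of fixed dimension?

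**Main contributions** It is not, if one follows the component of the weight *orthogonal* to the spike. Normalisation can only shorten this component, so it needs no estimate. Using this observation, we

- prove the main theorem of [8] from a single inequality, with no Taylor expansion, differential equation or discretisation bound (Section 3 and Theorem 4);
- cover any diverging batch size and number of steps, as well as constant step sizes when batches are large, for a loss that is only $\mathcal C^1$ (Theorem 4);
- deduce by continuity that the whole procedure, with estimated principal components, recovers the spike in $\mathbb R^D$ (Corollary 7).

## 2. Background: ICA by spherical gradient ascent

Let $\mathbb P$ be a distribution on $\mathbb R^r$, with $r\ge2$ fixed, and let $G:\mathbb R\to\mathbb R$ be a contrast function. The goal is to maximise the population loss $\mathcal L(w):=\mathbb E_{\mathbb P}\,G(w\cdot y)$ over unit vectors $w$. The spherical gradient contributed by one sample $y$ is

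$$X_w(y):=G'(w\cdot y)\,(I-ww^\top)\,y .$$

We study the algorithm of [8]. Draw $w_0\sim\mathrm{Unif}(\mathbb S^{r-1})$ and, independently, $KB$ i.i.d. samples from $\mathbb P$, split into batches $\mathcal B_0,\dots,\mathcal B_{K-1}$ of size $B$. For a step size $\eta>0$, the **gradient ascent updates** are

$$\widetilde w_{k+1}=w_k+\frac{\eta}{B}\sum_{y\in\mathcal B_k}X_{w_k}(y),\qquad w_{k+1}=\frac{\widetilde w_{k+1}}{\|\widetilde w_{k+1}\|}.\tag{1}$$

The increment is orthogonal to $w_k$, so $\|\widetilde w_{k+1}\|\ge1$ for every batch.

## 3. Gradient ascent recovers the spike because it contracts the orthogonal component

**The subspace model** Let $U\in\mathbb R^{D\times r}$ have orthonormal columns $u^1,\dots,u^r$, and let $v=Ua$ for a unit vector $a\in\mathbb R^r$. In the model of [8], the inputs $x^1,\dots,x^n$ are independent copies of

$$x=\sum_{\rho=1}^r\sqrt{\beta_\rho}\,g_\rho u^\rho+hv+z.\tag{2}$$

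Here $\beta_\rho>0$, $g_\rho\sim\mathcal N(0,1)$, $z\sim\mathcal N(0,I-vv^\top)$, and $h$ is non-Gaussian with mean zero and variance one. All these variables are independent. The quantities $r$, $a$, $\beta_\rho$ and the law of $h$ do not depend on $D$.

**Step 1: reduction** Whitening and projecting onto the principal subspace turns (2) into the reduced model

$$y=\sqrt\gamma\,h\,\widetilde v+\hat z\in\mathbb R^r,\qquad \hat z\sim\mathcal N(0,I-\gamma\widetilde v\widetilde v^\top),\tag{3}$$

where $\widetilde v$ is a unit vector, $\gamma\in(0,1)$, and $\hat z$ is independent of $h$ (Lemma 2). If $n/D\to\infty$, estimated principal components give the same inputs up to a rotation and a vanishing error (Lemma 3).

**Step 2: contraction** On the reduced model, $\mathcal L$ depends only on the overlap $\alpha=w\cdot\widetilde v$, so its spherical gradient is $\mathcal L'(\alpha)(\widetilde v-\alpha w)$. Let $s_k=\sqrt{1-\alpha_k^2}$ be the length of the component of $w_k$ orthogonal to $\widetilde v$, and let $\xi_k$ be the sampling error of the $k$-th batch gradient. Projecting (1) orthogonally to $\widetilde v$ and using $\|\widetilde w_{k+1}\|\ge1$ gives

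$$s_{k+1}\le\big(1-\eta\,\alpha_k\mathcal L'(\alpha_k)\big)\,s_k+\eta\|\xi_k\|,\tag{4}$$

as long as $\eta$ is small enough for the bracket to be non-negative. The monotonicity assumption of [8], $\alpha\mathcal L'(\alpha)>0$ for $\alpha\neq0$, says exactly that the bracket is less than one. Iterating (4) gives the following result, which we state precisely and prove in full as Theorem 4.

**Theorem 1** *(Informal) If the population loss increases with $|\alpha|$ on each side of zero, then gradient ascent from a random start converges to $\pm\widetilde v$ with probability tending to one as $n\to\infty$.*

## 4. Concluding perspectives

The convergence theorem of [8] follows from the law of large numbers and inequality (4). The model, the algorithm, the reduction and the theorem are due to [8]. Our contribution is the shorter proof.

Measuring progress by an angle is an established idea. Hardt and Price [5] show that the noisy power method contracts the tangent of the angle to the target up to noise, and our argument is modelled on theirs. Yehudai and Shamir [12] use monotonicity of the angle for learning a single neuron. Closest to our setting, Wang et al. [10] show that spherical mini-batch descent for single-index models contracts the distance to the target from a warm start. Wang, Zarifis and Diakonikolas [11] bound the one-step decrease of the sine under a gradient-alignment condition, with step sizes tuned to the constants in that condition. In the present problem the mean gradient lies exactly in the plane of $w$ and $\widetilde v$. This reduces the one-step analysis to the triangle inequality, with no assumption on how fast $\mathcal L'$ vanishes at zero.

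The argument relies on $r$ being fixed. It adds up the norms of the sampling errors and ignores their cancellation, so it does not give the sharp dependence on dimension found in [2]. For the global minimiser of the kurtosis contrast, the dependence on the dimension of the subspace is studied in [4].

## Appendix A. Theoretical analysis

Sections A.2 and A.3 treat the preprocessing. The main theorem is in Section A.4, and its proof uses no other result of this paper.

### A.1. Notation

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $o_P(1)$ for a scalar, vector or matrix whose norm tends to zero in probability, and $Z$ for a standard normal variable. As in [8], linear sample complexity means that $n/D\to\infty$, however slowly.

### A.2. Exact preprocessing leaves one non-Gaussian spike in fixed dimension

The covariance of (2) is $C=I+U\,\mathrm{diag}(\beta_\rho)\,U^\top$. Put $\Lambda=\mathrm{diag}(1+\beta_\rho)$. Projection followed by whitening is the map $A=\Lambda^{-1/2}U^\top$, which satisfies $ACA^\top=I$ and $\|A\|\le1$.

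**Lemma 2 (Reduced model)** *The vector $y=Ax$ follows (3), with $\gamma=\|\Lambda^{-1/2}a\|^2$ and $\widetilde v=\Lambda^{-1/2}a/\sqrt\gamma$. For a unit vector $w$ with $w\cdot\widetilde v=\alpha$,*

$$w\cdot y\overset{d}{=}\sqrt\gamma\,\alpha h+\sqrt{1-\gamma\alpha^2}\,Z,\tag{A.1}$$

*with $Z$ independent of $h$. In particular, $\mathcal L$ depends only on $\alpha$.*

**Proof** We have $Av=\sqrt\gamma\,\widetilde v$. The vector $\hat z=A(x-hv)$ is centred, Gaussian and independent of $h$, with covariance $A(C-vv^\top)A^\top=I-\gamma\widetilde v\widetilde v^\top$. Taking the scalar product with $w$ gives (A.1). ■

This corresponds to Theorem 2 of [8], where only the diagonal of the noise covariance is recorded. The off-diagonal entries are needed for $y$ to be white.

### A.3. Estimated principal components give the same inputs up to a rotation

Let $\widehat C=\frac1n\sum_\mu x^\mu(x^\mu)^\top$. Let $\widehat\Lambda$ be the diagonal matrix of its $r$ largest eigenvalues, and let $\widehat U$ contain corresponding orthonormal eigenvectors, chosen by a fixed measurable rule. The empirical preprocessing map is $\widehat A=\widehat\Lambda^{-1/2}\widehat U^\top$.

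We use one standard fact [9, Corollary 5.35]. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times m$ matrix of independent standard Gaussians, $n\ge m$, lie within $\sqrt m+t$ of $\sqrt n$.

**Lemma 3** *Let $D\to\infty$ and $n/D\to\infty$. Then $\widehat C=C+o_P(1)$, and there is an orthogonal $r\times r$ matrix $Q$, depending only on $\widehat C$, such that for each fixed $\mu$*

$$Q^\top\widehat A=A+o_P(1),\qquad Q^\top\widehat Ax^\mu=Ax^\mu+o_P(1).$$

**Proof** *Covariance.* In an orthonormal basis extending $u^1,\dots,u^r$, write $x=(p,q)$. The law of $p\in\mathbb R^r$ does not depend on $D$, and $q\sim\mathcal N(0,I_{D-r})$ is independent of $p$. The $(p,p)$ block of $\widehat C-C$ is $o_P(1)$ by the law of large numbers. The $(p,q)$ block has expected squared Frobenius norm $(D-r)\operatorname{tr}\Lambda/n\to0$. The $(q,q)$ block is $o_P(1)$ by the quoted fact with $t=\sqrt D$.

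*Preprocessing map.* By Weyl's inequality, $\widehat\Lambda\succeq(1+\frac12\min_\rho\beta_\rho)I$ with probability tending to one. On this event $\widehat A$ and $(\widehat\Lambda-I)^{-1}$ have bounded norms. From $\widehat A\widehat C=\widehat\Lambda\widehat A$ and $C(I-UU^\top)=I-UU^\top$ we get

$$(\widehat\Lambda-I)\,\widehat A\,(I-UU^\top)=\widehat A\,(\widehat C-C)(I-UU^\top)=o_P(1).$$

Hence $\widehat A=MA+o_P(1)$ with $M=\widehat AU\Lambda^{1/2}$, and

$$MM^\top=(MA)\,C\,(MA)^\top=\widehat A\widehat C\widehat A^\top+o_P(1)=I+o_P(1).$$

The orthogonal factor $Q$ in the polar decomposition $M=(MM^\top)^{1/2}Q$ therefore satisfies $M=Q+o_P(1)$. Thus $\Delta:=Q^\top\widehat A-A=o_P(1)$.

*Inputs.* By symmetry among the samples, $\mathbb E[x^\mu(x^\mu)^\top\mid\widehat C]=\widehat C$. Since $\Delta$ is a function of $\widehat C$,

$$\mathbb E\big[\|\Delta x^\mu\|^2\mid\widehat C\big]=\operatorname{tr}(\Delta\widehat C\Delta^\top)\le r\|\Delta\|^2\|\widehat C\|=o_P(1).$$

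The conditional Markov inequality gives $\Delta x^\mu=o_P(1)$. ■

### A.4. Optimisation by contraction

We call the pair $(G,\mathbb P)$ *regular* if $G\in\mathcal C^1$ and the sample gradients are uniformly integrable:

$$\tau(R):=\sup_{\|w\|=1}\mathbb E\big[\|X_w\|\,\mathbf 1_{\{\|X_w\|>R\}}\big]\longrightarrow0\qquad(R\to\infty).$$

This makes precise the regularity that [8] invokes inside its proof to differentiate under the expectation and to apply the law of large numbers along the iterates. It holds if the $\|X_w\|$ have a common integrable majorant or bounded second moments.

It also holds in the Hermite setting used in [8], where $G'$ and the likelihood ratio $\ell$ of $\mathbb P$ are square integrable under the standard Gaussian. Indeed, write $\mathbb E_0$ for the Gaussian expectation. Under $\mathbb E_0$ the law of $\|X_w\|$ does not depend on $w$ and has second moment $(r-1)\mathbb E\,G'(Z)^2$. Cauchy–Schwarz then gives $\tau(R)^2\le\mathbb E_0[\ell^2]\,\mathbb E_0[\|X_w\|^2\mathbf 1_{\{\|X_w\|>R\}}]\to0$.

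We measure the sampling error of a batch by

$$\sigma_B:=\sup_{\|w\|=1}\mathbb E\,\Big\|\frac1B\sum_{y\in\mathcal B_0}X_w(y)-\mathbb EX_w\Big\| .$$

**Theorem 4 (Recovery by gradient ascent)** *Let $(G,\mathbb P)$ be regular. Suppose that $\mathcal L$ is a function of $\alpha=w\cdot\widetilde v$ for a unit vector $\widetilde v$, and that*

- *$\mathcal L\in\mathcal C^1[-1,1]$,*
- *$\alpha\mathcal L'(\alpha)>0$ for every $\alpha\in[-1,1]\setminus\{0\}$.*

*Let $K,B\to\infty$ at arbitrary rates. Then there are step sizes satisfying*

$$\eta\le\eta_0:=\frac1{\max_\alpha\alpha\mathcal L'(\alpha)},\qquad\eta K\to\infty,\qquad\eta K\sigma_B\to0,\tag{A.2}$$

*and for any such step sizes the iterates (1) satisfy $|w_K\cdot\widetilde v|\to1$ in probability.*

*In particular, take $K=B=\lfloor\sqrt n\rfloor$, so that $KB\le n$. For each $\varepsilon>0$ there is $n_\varepsilon$ such that $\Pr(|w_K\cdot\widetilde v|\ge1-\varepsilon)>1-\varepsilon$ for all $n>n_\varepsilon$.*

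The last assertion is Theorem 4 of [8], which assumes $\mathcal L\in\mathcal C^2$. The sign condition is misprinted there with $\mathcal L$ in place of $\mathcal L'$. The condition above is the one used in its proof.

**Proof** *Sampling.* Split $X_w$ according to whether $\|X_w\|\le R$. Bounding the first part by its variance and the second by the triangle inequality gives $\sigma_B\le R/\sqrt B+2\tau(R)$. Hence $\sigma_B\to0$, and $\eta=\min\{\eta_0,\,1/(K\sqrt{\sigma_B})\}$ satisfies (A.2).

Along a smooth curve $w(t)$ on the sphere, $\frac{d}{dt}G(w(t)\cdot y)=X_{w(t)}(y)\cdot w'(t)$. Integrate in $t$ and take expectations by Fubini's theorem. Since $w\mapsto\mathbb EX_w$ is continuous by uniform integrability, it is the spherical gradient of $\mathcal L$:

$$\mathbb EX_w=\mathcal L'(\alpha)(\widetilde v-\alpha w).\tag{A.3}$$

From now on we condition on $w_0$, which almost surely has $\alpha_0\ne0$. As $\mathcal B_k$ is independent of $w_k$, the update reads

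$$\widetilde w_{k+1}=w_k+\eta\,\mathcal L'(\alpha_k)(\widetilde v-\alpha_kw_k)+\eta\,\xi_k,\qquad\mathbb E\|\xi_k\|\le\sigma_B .$$

The total noise $N:=\eta\sum_{k<K}\|\xi_k\|$ therefore has $\mathbb EN\le\eta K\sigma_B\to0$.

*One step.* Let $\Pi=I-\widetilde v\widetilde v^\top$ and $s_k=\|\Pi w_k\|=\sqrt{1-\alpha_k^2}$. Since $\|\widetilde w_{k+1}\|\ge1$ and $\Pi\widetilde v=0$,

$$s_{k+1}\le\|\Pi\widetilde w_{k+1}\|\le\big(1-\eta\,\alpha_k\mathcal L'(\alpha_k)\big)s_k+\eta\|\xi_k\|,\tag{A.4}$$

where the bracket lies in $[0,1]$ by the sign condition and $\eta\le\eta_0$. In particular, $s_k\le s_0+N$ for all $k\le K$.

*All steps.* Fix $\bar s\in(s_0,1)$. Let $c>0$ be the minimum of $\alpha\mathcal L'(\alpha)$ on the compact set $\{\alpha:\sqrt{1-\alpha^2}\le\bar s\}$, which does not contain zero. With probability tending to one, $N\le\bar s-s_0$. On this event every $s_k$ is at most $\bar s$, so every bracket in (A.4) is at most $1-c\eta$, and

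$$s_K\le e^{-c\eta K}+N .$$

Both terms tend to zero in probability, so $|\alpha_K|\to1$ in probability given $w_0$. Bounded convergence removes the conditioning. ■

If the sample gradients have bounded second moments, then $\sigma_B=O(B^{-1/2})$. In that case $\eta=K^{-3/4}$ works when $K=B$, and any constant $\eta\le\eta_0$ works when $K=o(\sqrt B)$.

We next check the hypotheses for the two contrast functions considered in [8].

**Lemma 5 (Standard contrasts)** *On the reduced model (3), the hypotheses of Theorem 4 hold in the following cases:*

1. *$G(s)=-e^{-s^2/2}$ and $h$ is Rademacher;*
2. *$\kappa:=\mathbb Eh^4-3$ is finite and non-zero, and $G(s)=\operatorname{sign}(\kappa)(s^4-3)$.*

**Proof** The norm $\|X_w\|$ is dominated by $\|y\|$ in the first case and by $4\|y\|^4$ in the second, so both pairs are regular. Put $t=\gamma\alpha^2$.

In the first case, (A.1) and the Gaussian integral $\mathbb E\,e^{-(m+bZ)^2/2}=(1+b^2)^{-1/2}e^{-m^2/(2+2b^2)}$ give

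$$\mathcal L(\alpha)=-\frac{1}{\sqrt{2-t}}\exp\Big(-\frac{t}{2(2-t)}\Big),\qquad\alpha\mathcal L'(\alpha)=\frac{t^2}{(2-t)^2}\,|\mathcal L(\alpha)| .$$

In the second case, (A.1) and additivity of cumulants give $\mathcal L(\alpha)=|\kappa|t^2$, so $\alpha\mathcal L'(\alpha)=4|\kappa|t^2$. ■

The formal theorem of [8] concerns gradient ascent, while its abstract speaks of FastICA. For completeness we treat that algorithm too. The mechanism is known: by Gaussian integration by parts, the population update lies in the non-Gaussian subspace [3]. See also [7].

**Proposition 6 (One step of FastICA)** *Assume the hypotheses of Theorem 4 on the model (3). Suppose also that $G\in\mathcal C^2$, $|G''(s)|=O(1+|s|^p)$ and $\mathbb E|h|^{p+2}<\infty$ for some $p\ge0$. Let $w_1$ be the normalisation of*

$$\frac1B\sum_{y\in\mathcal B_0}\big[y\,G'(w_0\cdot y)-G''(w_0\cdot y)\,w_0\big].$$

*Then $|w_1\cdot\widetilde v|\to1$ in probability as $B\to\infty$.*

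**Proof** Condition on $w_0$, which almost surely has $0<|\alpha_0|<1$. By the law of large numbers, the average converges to its mean $F$. The vector $\Pi y$ is standard Gaussian on $\widetilde v^\perp$ and independent of $\widetilde v\cdot y$. Integration by parts therefore gives

$$\mathbb E[\Pi y\,G'(w_0\cdot y)]=\mathbb E[G''(w_0\cdot y)]\,\Pi w_0 .$$

Thus $\Pi F=0$. Moreover, $(I-w_0w_0^\top)F=\mathbb EX_{w_0}\ne0$ by (A.3). So $F$ is a non-zero multiple of $\widetilde v$. ■

Finally, we return to $\mathbb R^D$ using the map $\widehat C\widehat A^\top=\widehat U\widehat\Lambda^{1/2}$, which undoes the whitening.

**Corollary 7 (Recovery at linear sample complexity)** *Consider the subspace model (2), and suppose that the hypotheses of Theorem 4 hold on its reduced model. For each $\varepsilon\in(0,1)$ there are $\eta,K,B$, independent of $D$, with the following property. Compute $\widehat A$ from all $n$ inputs, run (1) on $\widehat Ax^1,\dots,\widehat Ax^{KB}$, and call the output $\widehat w$. Put*

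$$\widehat v=\widehat C\widehat A^\top\widehat w\,/\,\|\widehat C\widehat A^\top\widehat w\| .$$

*If $D\to\infty$ and $n/D\to\infty$, then $\liminf\Pr(|\widehat v\cdot v|\ge1-\varepsilon)>1-\varepsilon$. Under the hypotheses of Proposition 6, the same holds with one step of FastICA in place of (1).*

**Proof** Let $m=KB$, and write $\Phi(w_0;y^1,\dots,y^m)$ for the output of (1). The map $\Phi$ is continuous, since $G\in\mathcal C^1$ and all denominators are at least one. It also commutes with applying one orthogonal matrix to all its arguments.

The function $f(w)=|a\cdot\Lambda^{1/2}w|/\|\Lambda^{1/2}w\|$ is continuous on the sphere, and $f(\pm\widetilde v)=1$. By Theorem 4, we can fix $\eta,K,B$ so that the open set $\mathcal O=\{f\circ\Phi>1-\varepsilon/2\}$ has probability greater than $1-\varepsilon$ under $\mathrm{Unif}(\mathbb S^{r-1})\otimes\mathbb P^{\otimes m}$.

Take $Q$ from Lemma 3. It depends only on the data, so $Q^\top w_0$ is uniform and independent of the data. By Lemma 2, $(Q^\top w_0;Ax^1,\dots,Ax^m)$ has exactly the product law above. By Lemma 3, it differs by $o_P(1)$ from

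$$T:=(Q^\top w_0;\,Q^\top\widehat Ax^1,\dots,Q^\top\widehat Ax^m).$$

Hence $T$ converges in distribution to that law, and $\liminf\Pr(T\in\mathcal O)>1-\varepsilon$ because $\mathcal O$ is open.

Now $\Phi(T)=Q^\top\widehat w$, and Lemma 3 gives $\widehat C\widehat A^\top=U\Lambda^{1/2}Q^\top+o_P(1)$. Since $\|\Lambda^{1/2}Q^\top\widehat w\|\ge1$, we obtain $|\widehat v\cdot v|=f(\Phi(T))+o_P(1)$, which proves the claim.

For FastICA, take $K=1$ and use Proposition 6 in place of Theorem 4. Its output map also commutes with orthogonal matrices, and it is continuous on the open set where the unnormalised update is non-zero. Taking $\mathcal O$ inside that set, the same argument applies. ■
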